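\documentclass[a4paper,12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}

\DeclareMathOperator{\DMC}{DMC}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ach}{ach}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A Least-Squares Proof of the Characterizations of Input-Degradedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given two channels $W$ and $W'$ with finite alphabets and a common output alphabet, $W$ is input-degraded from $W'$ when it can be obtained by placing another channel in front of $W'$. Nasser proved that this happens exactly when every randomized decoder, under every prior and with optimal encoding, succeeds at least as often on $W'$ as on $W$. We give a short, self-contained proof in which the decoder is read off from the residual of a least-squares fit. It invokes no minimax or separation theorem, and its only analytic ingredient is that a nonempty compact set of vectors has a shortest element. The characterization by randomized games follows. We also determine which sets of priors on a fixed finite message set suffice for the theorem, when there are at least two output symbols.
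\end{abstract}

\section{Introduction}

The comparison of channels by simulation goes back to Blackwell \cite{Blackwell} and Shannon \cite{Shannon}. For simulation by processing the output, the Blackwell-Sherman-Stein theorem says that a channel can simulate another one exactly when it is at least as useful in every decision problem.

Nasser \cite{NasserInput} studied simulation by processing the input, under the name of \emph{input-degradedness}. His main theorem \cite[Theorem 2]{NasserInput} characterizes this ordering by the success probabilities of fixed decoders. It yields an analogue of the Blackwell-Sherman-Stein theorem in terms of games \cite[Theorem 3]{NasserInput}. (See also the journal article \cite{NasserJournal}; our numbering and comparisons refer to \cite{NasserInput}.) The proof adjoins a symbol to the input alphabet, introduces a sequence of priors, applies the minimax theorem to each prior, analyzes a case of equality, and extracts a convergent subsequence of encoders.

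Related results also rest on convex duality. The later characterization of the Shannon ordering \cite{NasserShannon} avoids the sequence of priors but keeps the minimax theorem. The closest earlier work is that of Jen\v{c}ov\'a \cite[Section 3.3.1]{Jencova}. Within a duality theory of norms for quantum channels, she shows that the classical pre-processing deficiency does not depend on the number of decisions and amounts to an approximate inclusion of ranges. The shortest route to Nasser's theorem that we know from existing tools imitates the elementary proofs of Blackwell's theorem \cite{LeshnoSpector}, \cite{Oliveira}. One rewrites input-degradedness as an inclusion of convex hulls \cite[Proposition 1]{NasserInput}, quotes the separating hyperplane theorem, and normalizes the separating functional into a decoder. This leaves the whole difficulty in the quoted theorem (see the remark at the end of Section \ref{subsecDecoders}).

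In this paper, we prove the theorem directly from the definitions. We approximate a row of $W$ by a mixture of the rows of $W'$ in the least-squares sense. The residual $r$ has its entries in $[-1,1]$, so $(1\pm r)/2$ is already a binary decoder. Unless $r=0$, the best input of $W'$ for this decoder gives an explicit better mixture. Compared with the separation route written out in full, we need no convex hull criterion, no first-order optimality condition and no normalizing constant.

The geometric idea is classical. Von Neumann and Morgenstern \cite[Section 16.3]{vNM} obtain separating hyperplanes from nearest points. Shortening a vector along a segment is the basic step in the algorithms of von Neumann (see \cite{Dantzig}) and Gilbert \cite{Gilbert}, and Dax \cite{Dax} surveys the relation between least-norm problems and theorems of the alternative. Our contribution is the observation that a single such step, with a prior concentrated on one of two messages, proves Nasser's theorem in full.

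Section II fixes the notation. Section III-A contains the entire proof of the main theorem, and Section III-B deduces the characterization by games. Section III-C, which is not needed for either result, explains why a proof that uses strictly positive priors must use infinitely many of them.

\section{Preliminaries}

\subsection{Notations}

All alphabets are finite and nonempty. We write $\Delta_{\X}$ for the set of probability distributions on $\X$, and $\DMC_{\X,\Y}$ for the set of channels from $\X$ to $\Y$. The \emph{rows} of $W\in\DMC_{\X,\Y}$ are the distributions $W_x=W(\cdot|x)\in\Delta_{\Y}$. The space $\mathbb{R}^{\Y}$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

\subsection{Input-degradedness}

Channels are composed by the associative rule
$$(W'\circ V)(y|x)=\sum_{x'\in\X'}W'(y|x')V(x'|x).$$
Following \cite{NasserInput}, we call $W\in\DMC_{\X,\Y}$ \emph{input-degraded} from $W'\in\DMC_{\X',\Y}$ when $W=W'\circ V$ for some $V\in\DMC_{\X,\X'}$.

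\section{Characterizations of input-degradedness}

\subsection{The characterization in terms of decoders}
\label{subsecDecoders}

Let $\cU$ be a finite set of messages, let $p\in\Delta_{\cU}$ be a prior, and let $D\in\DMC_{\Y,\cU}$ be a decoder. The probability of correct decoding over $W\in\DMC_{\X,\Y}$, optimized over the encoder, is
\begin{equation}
\label{eqDef}
P_c(p,W,D)=\sup_{E\in\DMC_{\cU,\X}}\;\sum_{u\in\cU,\,y\in\Y}p(u)\,(W\circ E)(y|u)\,D(u|y).
\end{equation}
An optimal encoder sends each message to a best input for that message, so
\begin{equation}
\label{eqMax}
P_c(p,W,D)=\sum_{u\in\cU}p(u)\max_{x\in\X}\,\langle W_x,D(u|\cdot)\rangle.
\end{equation}

\begin{mythe}[{\cite[Theorem 2]{NasserInput}}]
\label{theMain}
Let $W\in\DMC_{\X,\Y}$ and $W'\in\DMC_{\X',\Y}$. Then $W$ is input-degraded from $W'$ if and only if
\begin{equation}
\label{eqHyp}
P_c(p,W,D)\leq P_c(p,W',D)
\end{equation}
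for all finite sets $\cU$, all $p\in\Delta_{\cU}$ and all $D\in\DMC_{\Y,\cU}$.
\end{mythe}

\begin{proof}
If $W=W'\circ V$, then $W\circ E=W'\circ(V\circ E)$ for every encoder $E$, and \eqref{eqHyp} follows from \eqref{eqDef}.

Conversely, assume \eqref{eqHyp} and fix $x_0\in\X$. Let $r$ be a shortest vector in the compact convex set
$$K=\Big\{W_{x_0}-\sum_{x'\in\X'}v(x')W'_{x'}:\;v\in\Delta_{\X'}\Big\}\subset[-1,1]^{\Y}.$$
Take $\cU=\{+,-\}$, $p(+)=1$ and $D(\pm|y)=\frac12(1\pm r(y))$. By \eqref{eqMax}, we have $P_c(p,W,D)=\frac12+\frac12\max_x\langle W_x,r\rangle$, and likewise for $W'$. Thus \eqref{eqHyp} gives
\begin{equation}
\label{eqKey}
\langle W_{x_0},r\rangle\leq\langle W'_{x'},r\rangle\quad\text{for some }x'\in\X'.
\end{equation}
In other words, $s=W_{x_0}-W'_{x'}\in K$ satisfies $\langle r,s\rangle\leq0$. Put $a=\|r\|^2$ and $b=\|s\|^2$. If $a>0$, then $(br+as)/(a+b)$ belongs to $K$ and
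$$\left\|\frac{br+as}{a+b}\right\|^2\leq\frac{b^2a+a^2b}{(a+b)^2}=\frac{ab}{a+b}<a,$$
contrary to the choice of $r$. Hence $r=0$, which means that $W_{x_0}=\sum_{x'}v(x')W'_{x'}$ for some $v\in\Delta_{\X'}$. Set $V(\cdot|x_0)=v$. Doing this for every $x_0\in\X$ gives $W=W'\circ V$.
\end{proof}

\vspace*{3mm}

\emph{Remark.} The case $|\X|=1$ of Theorem \ref{theMain} already contains the separation of a point from a polytope. Indeed, given a polytope and a point outside it, map both into a simplex $\Delta_{\Y}$ by an injective affine map. Let the point be the only row of $W$, and let the vertices be the rows of $W'$. The theorem provides $p$ and $D$ that violate \eqref{eqHyp}, and by \eqref{eqMax} one of the functionals $\langle\,\cdot\,,D(u|\cdot)\rangle$ strictly separates the point from the polytope. This is why we did not take separation for granted.

\subsection{The characterization in terms of randomized games}

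Let $\Z$ be a finite set and let $l:\Z\times\Y\to\mathbb{R}$ be a payoff function. A player observes $z\in\Z$, draws an input of $W\in\DMC_{\X,\Y}$ according to a strategy $S\in\DMC_{\Z,\X}$, and earns $l(z,y)$ if the output is $y$. The \emph{achievable payoff region} and the \emph{optimal average payoff} of this game are
\begin{align*}
\$_{\ach}(l,W)&=\bigg\{\Big(\sum_{y\in\Y}(W\circ S)(y|z)\,l(z,y)\Big)_{z\in\Z}:\;S\in\DMC_{\Z,\X}\bigg\},\\
\$_{\opt}(l,W)&=\sup_{g\in\$_{\ach}(l,W)}\frac{1}{|\Z|}\sum_{z\in\Z}g_z.
\end{align*}
For completeness, we include the short deduction of the second characterization, which proceeds as in \cite{NasserInput}.

\begin{mythe}[{\cite[Theorem 3]{NasserInput}}]
For $W\in\DMC_{\X,\Y}$ and $W'\in\DMC_{\X',\Y}$, these three statements are equivalent:
\begin{itemize}
\item[(a)] $W$ is input-degraded from $W'$.
\item[(b)] $\$_{\ach}(l,W)\subset\$_{\ach}(l,W')$ for all finite sets $\Z$ and all $l:\Z\times\Y\to\mathbb{R}$.
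\item[(c)] $\$_{\opt}(l,W)\leq\$_{\opt}(l,W')$ for all finite sets $\Z$ and all $l:\Z\times\Y\to\mathbb{R}$.
\end{itemize}
\end{mythe}

\begin{proof}
If $W=W'\circ V$, then $W\circ S=W'\circ(V\circ S)$ for every strategy $S$, so (a) implies (b). Taking suprema shows that (b) implies (c). For $\Z=\cU$ and $l(u,y)=|\cU|\,p(u)D(u|y)$, the inequality in (c) is \eqref{eqHyp}, so (c) implies (a) by Theorem \ref{theMain}.
\end{proof}

\subsection{The role of the prior}

Our prior gives probability zero to one message, whereas the priors used in \cite{NasserInput} are strictly positive. The next proposition shows what this choice gains.

Fix $\Y$ and $\cU$. We say that a nonempty set $A\subset\Delta_{\cU}$ \emph{detects input-degradedness} if, for any two channels $W$ and $W'$ with output alphabet $\Y$, the validity of \eqref{eqHyp} for all $p\in A$ and all $D\in\DMC_{\Y,\cU}$ implies that $W$ is input-degraded from $W'$.

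\begin{myprop}
\label{propPriors}
Let $\Y$ and $\cU$ be finite sets with $|\Y|\geq2$. A nonempty set $A\subset\Delta_{\cU}$ detects input-degradedness if and only if
$$\inf_{p\in A}\,\min_{u\in\cU}\,p(u)=0.$$
\end{myprop}

\begin{proof}
See Appendix \ref{appPriors}.
\end{proof}

\vspace*{3mm}

In particular, Theorem \ref{theMain} remains true when only strictly positive priors on two messages are allowed. On the other hand, when $|\Y|\geq 2$, no finite set of strictly positive priors detects input-degradedness.

\section{Conclusion}

For channels with finite alphabets, both characterizations of input-degradedness follow from one least-squares fit per row of $W$. The proof uses the hypothesis for one prior and at most $|\X|$ binary decoders. It also exhibits a certificate in either case. If all the residuals vanish, the fitted weights form the simulating channel. If some residual $r$ does not vanish, the decoder $(1\pm r)/2$ with the prior $p(+)=1$ succeeds strictly more often on $W$ than on $W'$.

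\appendices

\section{Proof of Proposition \ref{propPriors}}
\label{appPriors}

Let $\epsilon=\inf_{p\in A}\min_{u\in\cU}p(u)\in[0,1]$.

Suppose that $\epsilon=0$, and that $W$ and $W'$ satisfy \eqref{eqHyp} for all $p\in A$ and all $D$. By \eqref{eqMax}, both sides of \eqref{eqHyp} are continuous in $p$, so \eqref{eqHyp} holds on the closure of $A$. This closure is compact, so it contains a prior $p$ with $p(u_-)=0$ for some $u_-\in\cU$. Choose $u_+\in\cU$ with $p(u_+)>0$. For $x_0$ and $r$ as in the proof of Theorem \ref{theMain}, let $D(u_\pm|y)=\frac12(1\pm r(y))$, and let $D(u|y)=0$ for all other messages $u$. Then
$$P_c(p,W,D)=\frac{p(u_+)}{2}\Big(1+\max_{x\in\X}\langle W_x,r\rangle\Big),$$
and likewise for $W'$. Hence \eqref{eqKey} holds, and the rest of that proof shows that $W$ is input-degraded from $W'$.

Now suppose that $\epsilon>0$. Let $\delta_0$ and $\delta_1$ be the point masses at two distinct symbols $y_0,y_1\in\Y$. Let $W$ have the single row $\delta_0$, and let $W'$ have the two rows $\delta_1$ and $(1-\epsilon)\delta_0+\epsilon\delta_1$. Every mixture of the rows of $W'$ gives probability at least $\epsilon$ to $y_1$, so $W$ is not input-degraded from $W'$.

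Given $p\in A$ and $D\in\DMC_{\Y,\cU}$, put $d_u=D(u|y_1)-D(u|y_0)$, so that $\sum_u d_u=0$. Using \eqref{eqMax} and $\epsilon\leq p(u)\leq1$, we get
\begin{align*}
P_c(p,W',D)-P_c(p,W,D)&=\sum_{u\in\cU}p(u)\max\{d_u,\epsilon d_u\}\\
&=\sum_{u:\,d_u\geq0}p(u)\,d_u+\sum_{u:\,d_u<0}p(u)\,\epsilon d_u\;\geq\;\epsilon\sum_{u\in\cU}d_u=0.
\end{align*}
Thus \eqref{eqHyp} holds for all $p\in A$ and all $D$, and $A$ does not detect input-degradedness.

\end{document}
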